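\documentclass{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\term}[1]{\textbf{\textit{#1}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\sign}{sign}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the limits of kernel concentration for orthogonally-initialized layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note proves lower and upper bounds, with matching leading constants, on the width that an orthogonally-initialized layer needs in order to approximate its kernel. Both come from a two-sided estimate for the exponential moments of arbitrary bounded functions summed over a random orthonormal basis. The estimate shows that Hoeffding's inequality holds unchanged for such a basis in all large dimensions, where the previous general bound lost a factor of two in the exponent. It also determines how much orthogonality can gain over independence.
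\end{abstract}

\section{Definitions and statement of the problem}

As in \citet{martens}, a \term{combined layer} is a map $f(z)=\phi(Wz)$, with weights $W\in\R^{m\times k}$ and an activation function $\phi$ acting on each coordinate. Its \term{kernel function} and \term{approximate kernel function} are
\[
\kappa_f(z,z')=\frac1m f(z)^\top f(z'),\qquad
\widetilde\kappa_f(\Sigma_{z,z'})=\E_{u\sim N(0,\Sigma_{z,z'})}[\phi(u_1)\phi(u_2)],
\]
where $\Sigma_{z,z'}$ is the Gram matrix of $z,z'$ divided by $k$.

Put $n=\max(k,m)$. The weights have the \term{scale-corrected uniform orthogonal (SUO) distribution} if $W$ is $\sqrt{n/k}$ times the top left $m\times k$ block of a Haar-distributed $n\times n$ orthogonal matrix. We call the rows $w_1,\dots,w_n$ of the latter matrix a \term{random orthonormal basis}.

Given finitely many input pairs $(z_j,z_j')$ and coefficients with $\sum_j|\pi_j|\le1$, the \term{kernel error} is
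\[
\mathcal E=\sum_j\pi_j\bigl(\kappa_f(z_j,z_j')-\widetilde\kappa_f(\Sigma_{z_j,z_j'})\bigr).
\]
One pair with coefficient $1$ is the case studied by Martens. Several pairs arise when the outputs of a layer are averaged over a batch or pooled over locations. We ask how large $m$ has to be for $|\mathcal E|\le\epsilon$ to hold with probability $1-\delta$.

After padding the inputs with zeros, the random part of $\mathcal E$ is $\frac1m\sum_{i\le m}g(w_i)$, where
\begin{equation}\label{eq:g}
g(w)=\sum_j\pi_j\,\phi\bigl(\sqrt{n/k}\,w^\top z_j\bigr)\,\phi\bigl(\sqrt{n/k}\,w^\top z_j'\bigr).
\end{equation}
This function may be discontinuous and may depend on all $n$ coordinates of $w$. We will therefore find the tails of $\sum_{i\le m}h_i(w_i)$ for \emph{arbitrary} bounded functions $h_i$.

All functions are Borel. We write $\sigma$ for the uniform probability measure on the unit sphere $\Sp\subset\R^n$, and $\av{\cdot}$, $\Var$ and $\|\cdot\|_r$ for the mean, variance and $L^r$ norm under $\sigma$. The space of spherical harmonics of degree $\ell$ is $\Hc_\ell$, and $P_\ell$ is the orthogonal projection onto it. In particular, $\Hc_2$ consists of the quadratic forms of trace zero.

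\section{Prior results for orthogonal weights}

The bound whose limits we want to find is the following.

\begin{theorem}[Adapted from Theorem 2 of \citet{martens}]\label{thm:martens}
Let $W$ be SUO distributed, let $\|\phi\|_\infty,\|\phi'\|_\infty\le C$, and take a single pair with $\|z\|^2=\|z'\|^2=k$. Then $P(|\mathcal E|>\epsilon)\le\delta$ whenever
\[
\frac{m^{5/2}}{(n+1)^2}\ge\log(2/\delta)\qquad\text{and}\qquad\frac{n-1}{m^{3/4}}\ge\frac{8\sqrt2\,C^2}{\epsilon}.
\]
\end{theorem}

\begin{remark}
For $m\ge k$ these conditions require $m\ge2^{14}C^8/\epsilon^4$ and $m\ge\log^2(2/\delta)$. They cannot be met when $k$ is much larger than $m^{5/4}$.
\end{remark}

The strongest earlier tool we know of for general functions is a Brascamp--Lieb inequality for the orthogonal group.

\begin{theorem}[Adapted from \citet{bclm}]\label{thm:bl}
For all $g_1,\dots,g_n:\Sp\to[0,\infty)$,
\[
\E\prod_{i=1}^ng_i(w_i)\le\prod_{i=1}^n\|g_i\|_2 .
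\]
\end{theorem}

The original statement is for $\mathrm{SO}(n)$. Changing the sign of one row gives it on the other component of $\mathrm O(n)$.

\begin{remark}\label{rem:bl}
If $|h_i|\le1$, Theorem \ref{thm:bl} and Hoeffding's lemma show that $\sum_{i\le m}h_i(w_i)$ exceeds its mean by $t$ with probability at most $e^{-t^2/(4m)}$. This already lowers the width in Theorem \ref{thm:martens} to order $C^4\log(2/\delta)/\epsilon^2$. The exponent is half of the one that \citet{hoeffding} obtained for independent variables.
\end{remark}

\begin{remark}
The loss cannot be repaired by replacing $L^2$ with $L^p$ for some $p<2$. If the $g_i$ are indicators of caps of radius $\eta\to0$ around the vectors of a fixed orthonormal basis, the left side has order $\eta^{n(n-1)/2}$, while $\prod_i\|g_i\|_p$ has order $\eta^{n(n-1)/p}$.
\end{remark}

\section{Main results}

Let $h=(h_1,\dots,h_m)$ be bounded functions on $\Sp$, with $m\le n$, and set $h_i=0$ for $m<i\le n$. Every $q\in\Hc_2$ satisfies $\sum_{i=1}^nq(w_i)=0$, so adding $q$ to all $n$ functions does not change their sum over the basis. This suggests comparing
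\[
\Lambda(h)=\log\E\exp\Bigl(\sum_{i=1}^mh_i(w_i)\Bigr)
\qquad\text{with}\qquad
\Psi(h)=\min_{q\in\Hc_2}\sum_{i=1}^n\log\av{e^{h_i+q}} .
\]
The second quantity is what the first would be for independent vectors, after the most favorable choice of $q$.

\begin{theorem}\label{thm:main}
For each $L>0$ there is a constant $A_L$ with the following property. If $1\le m\le n$ and $|h_i|\le\lambda\le L$ for all $i$, then
\[
-A_L\,m\lambda^2\,\frac{\log(2n)}{n}\;\le\;\Lambda(h)-\Psi(h)\;\le\;A_L\,m\lambda^2\Bigl(\frac{\log(2n)}{n}+\sqrt{\frac\lambda n}\Bigr).
\]
\end{theorem}

\begin{remark}
The lower bound says that, on the exponential scale, the identity $\sum_iw_iw_i^\top=I$ accounts for the entire benefit of orthogonality. The upper bound, with $q=0$, says that orthogonality does no harm on this scale. For example, take every $h_i$ equal to $0$ on a set $D$ and $-L$ elsewhere, and let $L$ grow slowly with $n$. Then
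\[
P(w_1,\dots,w_n\in D)\le(\sigma(D)+o(1))^n
\]
uniformly in $D$, whereas Theorem \ref{thm:bl} gives $\sigma(D)^{n/2}$.
\end{remark}

To state the consequences for tails, assume $|h_i|\le1$ and define
\begin{gather*}
S=\sum_{i=1}^m\bigl(h_i(w_i)-\av{h_i}\bigr),\qquad
\psi(\theta)=\Psi(\theta h)-\theta\sum_{i=1}^m\av{h_i},\\
V=\sum_{i=1}^m\Var h_i-\frac1n\Bigl\|\sum_{i=1}^mP_2h_i\Bigr\|_2^2 .
\end{gather*}
In asymptotic statements the functions $h_i$ may change arbitrarily with $m$ and $n$.

\begin{theorem}\label{thm:tails}
\begin{enumerate}
\item[(a)] There is an absolute constant $n_0$ such that, for all $n\ge n_0$, $1\le m\le n$ and $t\ge0$,
\[
P(S\ge t)\le e^{-t^2/(2m)} .
\]
\item[(b)] If $\epsilon\to0$, $m\epsilon^2\to\infty$ and $V/m\to v>0$, then
\[
\log P(S>m\epsilon)=-(1+o(1))\frac{m\epsilon^2}{2v}.
\]
\item[(c)] If $m\to\infty$ and $\psi/m$ converges pointwise to $\psi_\infty$, then $S/m$ satisfies the large deviation principle with speed $m$ and rate function $x\mapsto\sup_\theta(\theta x-\psi_\infty(\theta))$. Such convergence always holds along a subsequence.
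\end{enumerate}
\end{theorem}

\begin{remark}
Some restriction on $n$ is needed in (a). For $m=n=2$, let $h_1=h_2=\sign\cos4\omega$, where $\omega$ is the polar angle. Then $P(S\ge2)=1/2>e^{-1}$.
\end{remark}

The next theorem answers the question about layers.

\begin{theorem}\label{thm:layer}
Let $W$ be SUO distributed and let $|\phi|\le C$.
\begin{enumerate}
\item[(a)] (Lower bound.) Fix $\phi$ and a matrix $\Sigma$, and take a single pair with $\Sigma_{z,z'}=\Sigma$. For $u\sim N(0,\Sigma)$ let $F=\phi(u_1)\phi(u_2)$, and assume that $F$ is not almost surely constant. Let $F_2$ be the $L^2$ projection of $F$ onto the span of $1,u_1^2,u_1u_2,u_2^2$. Then
\[
v_\alpha=\Var F-\alpha\Var F_2>0\qquad(0\le\alpha\le1).
\]
If $m\to\infty$, $m/n\to\alpha$, $\epsilon\to0$ and $\delta\to0$, the guarantee $P(|\mathcal E|>\epsilon)\le\delta$ forces
\[
m\ge(2v_\alpha-o(1))\,\frac{\log(1/\delta)}{\epsilon^2}.
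\]
Conversely, any fixed constant larger than $2v_\alpha$ is eventually sufficient.
\item[(b)] (Upper bound.) There is an absolute constant $A$ such that, for every $k$ and every choice of pairs and coefficients, $P(|\mathcal E|>\epsilon)\le\delta$ whenever
\[
m\ge\frac{2C^4\log(A/\delta)}{\epsilon^2}.
\]
\item[(c)] (Extremal example.) If $\phi(x)=C\sign(x^3-2x\log2)$ and $\Sigma=I$, then $v_\alpha=C^4$ for every $\alpha$. So the constant $2$ in (b) cannot be lowered for any limiting value of $m/n$.
\end{enumerate}
\end{theorem}

\begin{remark}
The derivative bound in Theorem \ref{thm:martens} does not permit a better order. For $\phi=C\sin$ and $\Sigma=I$ we have $v_\alpha\ge C^4\bigl((1-e^{-2})^2/4-e^{-2}\bigr)>C^4/20$.
\end{remark}

\section{Proof of the two-sided estimate}

We prove Theorem \ref{thm:main} by revealing the basis one vector at a time. Once a vector $w$ is known, the others lie on the \term{equator} $\Sp_w=\Sp\cap w^\perp$. Restriction to $\Sp_w$ typically moves the mean of each of the remaining functions by order $1/n$, and the combined effect is too large to ignore. However, the leading term comes from degree two alone, and the minimizer $q$ in $\Psi$ cancels it. We choose a new minimizer after every step.

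In this section $\lesssim$ and $O(\cdot)$ hide constants that depend only on $L$ and on fixed exponents. The same applies to the positive constants $c$, which may change between occurrences, and to the meaning of ``large $n$''. We write $s'=s/(s-1)$.

Let $\av{\cdot}_w$ denote the mean over $\Sp_w$. The \term{Funk transform} of $u$ is $Ru(w)=\av{u}_w$. We need three classical facts.

\begin{theorem}[Adapted from \citet{groemer}, \citet{beckner}, \citet{busemann} and \citet{petty}]\label{thm:classical}
Let $n\ge3$.
\begin{enumerate}
\item[(i)] (Funk--Hecke.) $R$ acts on $\Hc_\ell$ as multiplication by $\rho_\ell$, where $\rho_\ell=0$ for odd $\ell$ and
\[
\rho_{2j}=(-1)^j\prod_{i=1}^j\frac{2i-1}{n+2i-3}.
\]
The integral operator with kernel $(x^\top x')^4$ preserves each $\Hc_\ell$, vanishes unless $\ell\in\{0,2,4\}$, and acts on $\Hc_4$ as multiplication by $24/(n(n+2)(n+4)(n+6))$.
\item[(ii)] (Hypercontractivity.) If $u\in\Hc_\ell$ and $r\ge2$, then $\|u\|_r\le(r-1)^{\ell/2}\|u\|_2$.
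\item[(iii)] (Busemann's intersection inequality.) $\|Ru\|_n\le\|u\|_{n/(n-1)}$.
\end{enumerate}
\end{theorem}

Statement (iii) is the usual geometric inequality applied to the star body with radial function $|u|^{1/(n-1)}$. From (i) we get $|\rho_\ell|\le(\ell/n)^{\ell/2}$, and $|\rho_\ell|$ decreases along the even integers. From (ii) and duality,
\begin{equation}\label{eq:proj}
\|P_\ell\|_{s\to r}\le(s'r)^{\ell/2}\qquad(1<s\le2\le r<\infty).
\end{equation}
By (ii) and H\"older's inequality, any two $L^r$ norms with $1\le r<\infty$ are equivalent on $\Hc_2$, uniformly in $n$.

Our first proposition controls what remains of $R$ after degrees zero and two are removed, namely
\[
T=R-P_0+\frac{P_2}{n-1}.
\]
The idea of combining the eigenvalues of $R$ with hypercontractivity is due to \citet{kr}.

\begin{proposition}\label{prop:funk}
Fix $s>1$ and $r<\infty$. For large $n$,
\[
\|Tu\|_r\lesssim n^{-2}\|u\|_s ,
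\]
and the same holds for $u$ with values in any Euclidean space. If $u$ is scalar and $\|u\|_s\le1$, then
\[
\sigma(|Tu|>t)\le e^{-cn\sqrt t}\qquad(n^{-3/2}\le t\le1).
\]
\end{proposition}

\begin{proof}
By decreasing $s$ we may assume that $s<2$ and $s'\ge r$. Fix $s_0\in(1,s)$. For even $J$ with $4\le J\le n/(2s_0')^2$, let $T_J=R-\sum_{\ell<J}\rho_\ell P_\ell$. Theorem \ref{thm:classical} and \eqref{eq:proj} give
\[
\|T_J\|_{s_0\to s_0'}\le1+\sum_{\ell\ge0}2^{-\ell}=3,\qquad\|T_J\|_{2\to2}\le(J/n)^{J/2}.
\]
By Riesz--Thorin interpolation there is $\eta=\eta(s)>0$ such that
\begin{equation}\label{eq:high}
\|T_J\|_{s\to s'}\lesssim(J/n)^{\eta J}.
\end{equation}
Now $T=\sum_{4\le\ell<J}\rho_\ell P_\ell+T_J$. Choosing a constant $J\ge2/\eta$ proves the norm bound.

For the vector-valued case, apply the scalar bound to $\xi^\top u$ with $\xi$ a standard Gaussian vector, take the $L^{s'}$ norm in $\xi$, and use Minkowski's integral inequality. This argument also extends \eqref{eq:proj} to vector-valued functions.

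For the tail bound, fix a small $\gamma>0$ and let $J$ be the largest even integer not exceeding $\gamma n\sqrt t/2$. For $4\le\ell<J$ put $r_\ell=\gamma n\sqrt t/\ell\ge2$. Then
\[
\|\rho_\ell P_\ell u\|_{r_\ell}\le(s'\gamma\sqrt t)^{\ell/2}\le(s'\gamma)^{\ell/2}\,t .
\]
If $4s'\gamma\le e^{-2}$, Markov's inequality gives $\sigma(|\rho_\ell P_\ell u|>2^{-\ell}t)\le e^{-\gamma n\sqrt t}$. By \eqref{eq:high} we also have $\sigma(|T_Ju|>t/2)\lesssim t^{-1}e^{-\eta J}$. Take a union bound. Its polynomial prefactors are absorbed into the exponent because $n\sqrt t\ge n^{1/4}$.
\end{proof}

From now on $|h_i|\le\lambda$ with $0<\lambda\le L$. The objective defining $\Psi(h)$ is strictly convex, and it is coercive because $\av{e^q}\ge\av{q_+}=\|q\|_1/2$. Let $q$ be its minimizer, and define the probability densities
\[
p_i=\frac{e^{h_i+q}}{\av{e^{h_i+q}}}\qquad(1\le i\le n).
\]
The first-order condition for $q$ is
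\begin{equation}\label{eq:stat}
\sum_{i=1}^nP_2p_i=0 .
\end{equation}
The $p_i$ need not be bounded uniformly in $n$, but they are regular enough for Proposition \ref{prop:funk} to apply.

\begin{proposition}\label{prop:tilt}
There is $s\in(1,2)$, depending only on $L$, such that for large $n$ we have $p_i\ge c\,e^q$ and
\[
\|q\|_2\lesssim\lambda,\qquad\|e^q\|_1\lesssim1,\qquad\|p_i-1\|_s\lesssim\lambda .
\]
These bounds also hold when the norms are taken on any equator.
\end{proposition}

\begin{proof}
Let $f_i=e^{h_i}/\av{e^{h_i}}$, which takes values in $[e^{-2\lambda},e^{2\lambda}]$. Comparing the minimizer with $0$ shows that $\av{f_ie^q}\le1$ for some $i$. Hence $\av{e^q}\le e^{2L}$. For the same $i$, the inequality $e^x-1-x\ge x_+^2/2$ gives
\[
\tfrac18e^{-2L}\|q\|_1^2\le\av{f_i(e^q-1-q)}\le-\av{(f_i-1)q}\lesssim\lambda\|q\|_1 .
\]
So $\|q\|_r\lesssim\lambda$ for each fixed $r$. Write $q(w)=\frac n2w^\top Bw$ with $B$ symmetric and $\tr B=0$. Since $\|q\|_2^2=\frac{n}{2(n+2)}\|B\|_{\rm HS}^2$, we have $\|B\|_{\rm HS}\lesssim\lambda$.

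Next we show that the largest eigenvalue $b$ of $B$ stays below $1$. Let $y$ be a corresponding unit eigenvector, and put $x=\sqrt n\,y^\top w$ with $w\sim\sigma$. Then $\E[q\mid x]=\frac{bn}{2(n-1)}(x^2-1)$. The function $M_n(\theta)=\E e^{\theta(x^2-1)/2}$ is nondecreasing for $\theta\ge0$, so Jensen's inequality gives $M_n(b)\le e^{2L}$. On the other hand, $x$ converges in law to $N(0,1)$, and therefore
\[
\liminf_nM_n(\beta)\ge e^{-\beta/2}(1-\beta)^{-1/2}\qquad(0<\beta<1).
\]
Choose $\beta=\beta(L)<1$ so that the right side exceeds $e^{2L}$. Then $b<\beta$ for large $n$.

Fix $\theta\in(1,2)$ with $\theta\beta<1$. If $\xi\sim N(0,I_n)$, the conditional mean of $\frac12\xi^\top B\xi$ given $\xi/|\xi|=w$ is $q(w)$. Jensen's inequality now gives
\begin{equation}\label{eq:det}
\av{e^{\theta q}}\le\det(I-\theta B)^{-1/2}\le\exp\Bigl(\frac\theta2\tr B+O(\|B\|_{\rm HS}^2)\Bigr)\lesssim1 .
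\end{equation}
Take $1<s<\theta$. From $|e^x-1|\le|x|(1+e^x)$ and H\"older's inequality we get $\|e^{h_i+q}-1\|_s\lesssim\lambda$. The normalizing constant $\av{e^{h_i+q}}$ is thus $1+O(\lambda)$, and it lies in $[e^{-L},e^{3L}]$. This proves the claims on $\Sp$.

On an equator, $q$ is represented in dimension $n-1$ by the matrix $B'$ equal to $\frac n{n-1}$ times the compression of $B$. It satisfies $|\tr B'|\lesssim\lambda$ and $\|B'\|_{\rm HS}\lesssim\lambda$, and its eigenvalues are at most $\frac n{n-1}\beta$. For large $n$, the bounds $\|q\|_r\lesssim\lambda$ and \eqref{eq:det} therefore hold on the equator too, and the same application of H\"older's inequality finishes the proof.
\end{proof}

Fix this $s$ and put $r=2s'\ge4$. Jensen's inequality on $\Sp_w$ gives $Rp_i\ge c\,e^{Rq}$. Together with \eqref{eq:proj} and the two propositions, this yields
\begin{equation}\label{eq:Rp}
Rp_i\ge c,\qquad\|Rp_i-1\|_r\lesssim\lambda/n .
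\end{equation}
The cancellation mentioned above concerns the sum $Y=\sum_{i=2}^n(Rp_i-1)$. By \eqref{eq:stat},
\begin{equation}\label{eq:Y}
Y=\frac{P_2p_1}{n-1}+T\Bigl(\sum_{i=2}^n(p_i-1)\Bigr),
\end{equation}
so the whole sum obeys the same bound as one of its terms. Using $\av Y=0$ and H\"older's inequality, we obtain
\begin{equation}\label{eq:Ymom}
\|Y\|_r\lesssim\frac\lambda n,\qquad|\av{p_1Y}|=|\av{(p_1-1)Y}|\lesssim\frac{\lambda^2}n,\qquad\av{p_1Y^2}\lesssim\frac{\lambda^2}{n^2}.
\end{equation}

We now describe one step of the recursion. Let $h^w$ be the list $(h_2,\dots,h_m)$ restricted to $\Sp_w$. Given $w_1=w$, the remaining vectors form a random orthonormal basis of $w^\perp$, so
\begin{equation}\label{eq:recL}
e^{\Lambda(h)}=\int e^{h_1(w)+\Lambda(h^w)}\,d\sigma(w).
\end{equation}
Let $\Hc_2(w)$ be the space of trace-zero quadratic forms on $w^\perp$. Since $Rq=-q/(n-1)$, the function $q_0=q|_{\Sp_w}+q(w)/(n-1)$ belongs to $\Hc_2(w)$. Writing a general element of that space as $q_0+a$ gives the exact identity
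\begin{equation}\label{eq:recP}
h_1(w)+\Psi(h^w)=\Psi(h)+\log p_1(w)+\sum_{i=2}^n\log Rp_i(w)-G(w),
\end{equation}
where
\begin{equation}\label{eq:G}
G(w)=-\min_{a\in\Hc_2(w)}\sum_{i=2}^n\log\frac{\av{p_ie^a}_w}{\av{p_i}_w}\ \ge\ 0 .
\end{equation}
The term $G$ is the gain from choosing a new minimizer. It can be dropped for the upper bound, but the lower bound needs it to be small.

\begin{proposition}\label{prop:gain}
For large $n$ we have $\av{p_1G}\lesssim\lambda^2/n$.
\end{proposition}

\begin{proof}
The gradient at $a=0$ of the objective in \eqref{eq:G} has norm
\[
\Gamma(w)=\sup\Bigl\{\Bigl|\sum_{i=2}^n\frac{\av{p_ia}_w}{Rp_i(w)}\Bigr|:\ a\in\Hc_2(w),\ \av{a^2}_w=1\Bigr\}.
\]
We will show that $G\lesssim\Gamma^2/n$ and $\|\Gamma\|_r\lesssim\lambda$. H\"older's inequality then proves the proposition.

For the first claim fix $w$, and let $a$ attain the minimum in \eqref{eq:G}. Then $q_0+a$ is the minimizer for $\Psi(h^w)$. Proposition \ref{prop:tilt}, in dimensions $n$ and $n-1$, shows that $q_\theta=q_0+\theta a$ satisfies $\av{q_\theta^2}_w\lesssim1$ and $\av{e^{q_\theta}}_w\lesssim1$ for $\theta=0,1$. By convexity this holds for all $\theta\in[0,1]$.

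The second derivative of the objective along this segment is the sum over $i\ge2$ of the variances of $a$ under the densities on $\Sp_w$ proportional to $e^{h_i+q_\theta}$. For any real $y$, Theorem \ref{thm:classical}(ii) bounds the $L^4$ norm of $a-y$ by four times its $L^2$ norm. By the Paley--Zygmund inequality, $(a-y)^2\ge\av{a^2}_w/4$ on a subset of $\Sp_w$ of measure at least an absolute constant $c_0>0$. Each of the densities is at least $c\,e^{q_\theta}$, so by Chebyshev's inequality it is bounded below by a constant outside a set of measure $c_0/2$. Each variance is therefore at least $c\av{a^2}_w$. Taylor's formula gives
\[
G(w)\le\Gamma(w)\av{a^2}_w^{1/2}-cn\av{a^2}_w\lesssim\Gamma(w)^2/n .
\]

For the second claim let $u=\sum_{i=1}^n(p_i-1)$. Then $P_0u=P_2u=0$ and $\|u\|_s\lesssim n\lambda$. For $a$ as in the definition of $\Gamma$, Proposition \ref{prop:tilt} gives $|\av{p_ia}_w|=|\av{(p_i-1)a}_w|\lesssim\lambda$. Since $Rp_i\ge c$,
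\begin{equation}\label{eq:Gamma}
\Gamma(w)\lesssim\lambda+\lambda\sum_{i=2}^n|Rp_i(w)-1|+\sup_a|\av{ua}_w| .
\end{equation}
The first two terms have $L^r$ norm $O(\lambda)$ by \eqref{eq:Rp}.

To handle the last term, list an orthonormal basis of $\Hc_2$ as a vector-valued function $\mathbf y$. The addition formula reads
\[
\mathbf y(x)^\top\mathbf y(x')=\frac{n+2}2\bigl(n(x^\top x')^2-1\bigr),
\]
and in particular $|\mathbf y|\le n$. Extending the matrix of $a$ by zero produces an element of $\Hc_2$ with squared norm $(n^2-1)/(n(n+2))\le1$. So the last term of \eqref{eq:Gamma} is at most $|R(u\mathbf y)(w)|$. As $P_2u=0$, the function $u\mathbf y$ has mean zero, and
\[
R(u\mathbf y)=T(u\mathbf y)-\frac{P_2(u\mathbf y)}{n-1}.
\]
Proposition \ref{prop:funk} gives $\|T(u\mathbf y)\|_r\lesssim n^{-2}\cdot n\|u\|_s\lesssim\lambda$. Theorem \ref{thm:classical}(i) gives
\begin{align*}
\|P_2(u\mathbf y)\|_2^2&=\iint u(x)u(x')\bigl(\mathbf y(x)^\top\mathbf y(x')\bigr)^2\,d\sigma(x)\,d\sigma(x')\\
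&=\frac{6n(n+2)}{(n+4)(n+6)}\|P_4u\|_2^2\lesssim n^2\lambda^2 .
\end{align*}
By \eqref{eq:proj} it follows that $\|P_2(u\mathbf y)\|_r\lesssim n\lambda$. Hence $\|\Gamma\|_r\lesssim\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $U^\pm(m,n)$ be the supremum of $\pm(\Lambda(h)-\Psi(h))$ over all lists of $m$ functions bounded by $\lambda$ in dimension $n$. We have $U^\pm(0,n)=0$. By Jensen's inequality and Hoeffding's lemma, both $\Lambda(h)$ and $\Psi(h)$ lie between $\sum_i\av{h_i}$ and $\sum_i\av{h_i}+m^2\lambda^2/2$, which settles bounded dimensions. We will show that, for large $n$ and $m\ge1$,
\begin{align}
U^-(m,n)&\le U^-(m-1,n-1)+O(\lambda^2/n),\label{eq:Um}\\
U^+(m,n)&\le U^+(m-1,n-1)+O\bigl(\lambda^2/n+\lambda^2\sqrt{\lambda/n}\bigr).\label{eq:Up}
\end{align}
The theorem follows by iteration, because
\[
\sum_{j=n-m+1}^n\frac1j\le\frac mn(1+\log n)\qquad\text{and}\qquad\sum_{j=n-m+1}^n\frac1{\sqrt j}\le\frac{2m}{\sqrt n}.
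\]

\emph{The lower bound.} Combine \eqref{eq:recL} with \eqref{eq:recP}, and apply Jensen's inequality under the density $p_1$. This gives
\[
\Lambda(h)-\Psi(h)\ge-U^-(m-1,n-1)+\Bigl\langle p_1\Bigl(\sum_{i=2}^n\log Rp_i-G\Bigr)\Bigr\rangle .
\]
Since $Rp_i\ge c$, the sum of logarithms is at least $Y-O\bigl(\sum_i(Rp_i-1)^2\bigr)$. Now \eqref{eq:Rp}, \eqref{eq:Ymom} and Proposition \ref{prop:gain} give \eqref{eq:Um}.

\emph{The upper bound.} The sum of logarithms in \eqref{eq:recP} is at most $Y$, but we have no bound on $\av{p_1e^Y}$. We will discard the set where $Y$ is large, and choose which vector to reveal so that doing so costs little.

Let $\mu$ be the law of the basis reweighted by $\exp(\sum_ih_i(w_i)-\Lambda(h))$. Let $\mu_i$ be the law of $w_i$ under $\mu$, and put $H_i=\KL(\mu_i\,\|\,\sigma)$. Apply Theorem \ref{thm:bl} with $g_i=(d\mu_i/d\sigma)^{1/2}$ for $i\le m$ and $g_i=1$ otherwise. The variational formula for relative entropy, the bound $\Lambda(h)\ge\sum_i\av{h_i}$, and Pinsker's inequality give in turn
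\[
\frac12\sum_{i=1}^mH_i\le\KL(\mu\,\|\,\text{Haar})\le\sum_{i=1}^m\Bigl(\int h_i\,d\mu_i-\av{h_i}\Bigr)\le\lambda\sum_{i=1}^m\sqrt{2H_i}.
\]
So $H_i\le8\lambda^2$ for some $i\le m$. Both $\Lambda$ and $\Psi$ are symmetric in $h_1,\dots,h_m$, so we may assume that $i=1$.

Let $D=\{Y>1\}$. By \eqref{eq:proj} and Markov's inequality with exponent $cn$, the first term of \eqref{eq:Y} exceeds $1/2$ on a set of measure at most $e^{-cn}$. The second term is $T$ applied to a function of $L^s$ norm $O(n\lambda)$. After normalizing that function, we can use the tail bound of Proposition \ref{prop:funk} with $t=\min(1,c/(n\lambda))$. Altogether,
\[
\sigma(D)\le e^{-2\tau},\qquad\tau=c\min\bigl(n,\sqrt{n/\lambda}\bigr).
\]
It follows that $e^\tau\sigma(D)\le\sigma(D)^{1/2}\le\|Y\|_4^2\lesssim\lambda^2$. The variational formula, applied to $\tau1_D$, gives
\[
\mu_1(D)\le\frac{H_1+\log(1+e^\tau\sigma(D))}\tau\lesssim\frac{\lambda^2}n+\lambda^2\sqrt{\frac\lambda n}.
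\]
In particular $\mu_1(D)\le1/2$ for large $n$.

The polynomial $1+y+y^2$ is positive, and it dominates $e^y$ for $y\le1$. Using the definition of $\mu_1$ and then \eqref{eq:recP}, we get
\begin{align*}
(1-\mu_1(D))\,e^{\Lambda(h)}&=\int_{\Sp\setminus D}e^{h_1(w)+\Lambda(h^w)}\,d\sigma(w)\\
&\le e^{\Psi(h)+U^+(m-1,n-1)}\,\av{p_1(1+Y+Y^2)} .
\end{align*}
The last factor is $1+O(\lambda^2/n)$ by \eqref{eq:Ymom}. Taking logarithms proves \eqref{eq:Up}.
\end{proof}

\section{Proofs of the tail and width bounds}

In this section $|h_i|\le1$ and $K(\theta)=\log\E e^{\theta S}$. For $\theta$ in any fixed bounded interval, Theorem \ref{thm:main} gives
\begin{equation}\label{eq:K}
K(\theta)=\psi(\theta)+O\Bigl(m\theta^2\Bigl(\frac{\log(2n)}n+\sqrt{\frac{|\theta|}n}\Bigr)\Bigr).
\end{equation}
To turn this into lower bounds on probabilities we need to know the curvature of $\psi$.

\begin{proposition}\label{prop:psi}
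The function $\psi$ is smooth, with $\psi(0)=\psi'(0)=0$ and $0\le\psi''\le m$. For large $n$ and $|\theta|\le1$,
\[
\psi''(\theta)=V+O(m|\theta|).
\]
\end{proposition}

\begin{proof}
The objective $\sum_i\log\av{e^{\theta h_i+q}}$ is smooth in $(\theta,q)$, with positive definite Hessian in $q$. Its minimizer is thus a smooth function of $\theta$, and it vanishes at $\theta=0$. This gives $\psi(0)=\psi'(0)=0$. The Schur complement formula gives
\[
\psi''(\theta)=\min_{a\in\Hc_2}\sum_{i=1}^n\Var_{p_i}(h_i+a),
\]
where the $p_i$ are the densities associated with $\theta h$. Taking $a=0$ shows that $\psi''\le m$.

By Proposition \ref{prop:tilt} and H\"older's inequality, replacing $\Var_{p_i}$ by $\Var$ changes the $i$-th term by $O(|\theta|\,\|h_i+a\|_r^2)$. So the sum equals
\[
\sum_{i=1}^m\Var h_i+2\Bigl\langle a\sum_{i=1}^mP_2h_i\Bigr\rangle+(1+O(|\theta|))\,n\|a\|_2^2+O(m|\theta|).
\]
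As $\frac1n\|\sum_iP_2h_i\|_2^2\le m$, the minimum is $V+O(m|\theta|)$ when $|\theta|$ is below a small constant. For larger $|\theta|$ the claim follows from $0\le\psi''\le m$ and $V=\psi''(0)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tails}]
For (b), Proposition \ref{prop:psi} and \eqref{eq:K} give $K(\theta\epsilon)/(m\epsilon^2)\to v\theta^2/2$ for each real $\theta$. The G\"artner--Ellis theorem \citep[Theorem 2.3.6]{dz} says that a finite, differentiable limit of scaled cumulant generating functions yields the large deviation principle whose rate function is its Legendre transform. Apply it to $S/(m\epsilon)$ at speed $m\epsilon^2$.

For (c), the functions $\psi'/m$ are $1$-Lipschitz and vanish at zero. So $\psi/m$ has convergent subsequences, and every limit is finite and differentiable. By \eqref{eq:K}, $K/m$ has the same limit, and the G\"artner--Ellis theorem applies again.

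For (a) we use a little slack in Hoeffding's lemma:
\begin{equation}\label{eq:slack}
\psi(\theta)\le\sum_{i=1}^m\log\av{e^{\theta(h_i-\av{h_i})}}\le m\Bigl(\frac{\theta^2}2-c\,\theta^4\Bigr)\qquad(|\theta|\le2).
\end{equation}
To check this, take $\theta>0$. By convexity it suffices to consider a variable with values $\pm1$ and mean $\tanh y$. Its centered cumulant generating function is $\theta^2/2-\int_0^\theta(\theta-x)\tanh^2(y+x)\,dx$. We have $|y+x|\ge\theta/8$ on at least half of $[0,\theta/2]$, so the integral is at least $c\,\theta^4$.

Suppose now that (a) fails along a sequence with $n\to\infty$, at thresholds $t=m\lambda$. Then $0<\lambda\le2$, and Markov's inequality implies $K(\lambda)>m\lambda^2/2$. By \eqref{eq:K} and \eqref{eq:slack} this forces $\lambda=O(n^{-1/3})$. Consequently
\begin{equation}\label{eq:window}
K(\theta)=\psi(\theta)+o(1)\le\frac{m\theta^2}2+o(1)\qquad\text{uniformly for }|\theta|\le3\lambda .
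\end{equation}

Let $x=t/\sqrt m$. Letting $\theta\to0$ in \eqref{eq:K} shows that $\Var S\le3m/2$ for large $n$. If $x\le1$, Cantelli's inequality would give $P(S\ge t)\le(1+2x^2/3)^{-1}\le e^{-x^2/2}$. So $x>1$, which means that $d=m^{-1/2}$ is smaller than $\lambda$.

Let $\E_\lambda$ denote expectation after reweighting by $e^{\lambda S-K(\lambda)}$, and put $\xi=(S-t)/\sqrt m$. The assumed failure of (a) gives
\[
1\ge\E_\lambda\bigl[e^{-x\xi}1_{\xi\ge0}\bigr]=P(S\ge t)\,e^{\lambda t-K(\lambda)}>e^{m\lambda^2/2-K(\lambda)}\ge1-o(1).
\]
Hence $K(\lambda)=m\lambda^2/2+o(1)$, and $\xi\to0$ in probability under the reweighted law. The first fact, with \eqref{eq:window} and Proposition \ref{prop:psi}, shows that $V/m\to1$. With \eqref{eq:window} it also gives $\E_\lambda e^{\pm2\xi}\le e^{2+o(1)}$. So the variables $e^{\pm\xi}$ are uniformly integrable, and
\[
K(\lambda+d)+K(\lambda-d)-2K(\lambda)=\log\E_\lambda e^\xi+\log\E_\lambda e^{-\xi}\to0 .
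\]
By \eqref{eq:window} and Proposition \ref{prop:psi}, the left side equals $V/m+o(1)$, which tends to $1$. This contradiction proves (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:layer}]
By scaling we may take $C=1$. Let every $h_i$ with $i\le m$ be the function $g$ in \eqref{eq:g}. For $w\sim\sigma$, the projection of $\sqrt n\,w$ onto a fixed plane is within total variation distance $O(1/n)$ of a standard Gaussian vector \citep{df}. Each term of $g$ is a bounded function of such a projection. Therefore
\begin{equation}\label{eq:bias}
|\mathcal E-S/m|\le b/n
\end{equation}
for an absolute constant $b$.

(a) If $v_1=0$ then $F=F_2$ almost surely. A bounded polynomial of a Gaussian vector is constant, so this is excluded, and $v_\alpha\ge v_1>0$.

Choose coordinates in which $g$ is a fixed bounded function of the first two entries of $x=\sqrt n\,w$. Then $\Var g\to\Var F$. The addition formula gives
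\[
\|P_2g\|_2^2=\frac{n+2}{2n}\bigl\|\av{g\,(xx^\top-I)}\bigr\|_{\rm HS}^2 .
\]
By symmetry the matrix on the right consists of a $2\times2$ block and a multiple of $I_{n-2}$. The first block converges to its Gaussian counterpart, by convergence in total variation and boundedness of fourth moments. The squared norm of that counterpart is $2\Var F_2$. The whole matrix has trace zero, so the second block has squared norm $O(1/n)$. Thus
\[
\frac Vm=\Var g-\frac mn\|P_2g\|_2^2\to v_\alpha .
\]
If $m\epsilon^2\to\infty$ then $b/n=o(\epsilon)$, and Theorem \ref{thm:tails}(b), applied to $S$ and $-S$, gives
\begin{equation}\label{eq:mdp}
\log P(|\mathcal E|>\epsilon)=-(1+o(1))\frac{m\epsilon^2}{2v_\alpha}.
\end{equation}
This proves the sufficiency statement.

For the lower bound put $\omega=\min(m,\log(1/\delta))^{1/2}$, and apply \eqref{eq:mdp} with $\max(\epsilon,\sqrt{\omega/m})$ in place of $\epsilon$. The guarantee implies
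\[
\max(m\epsilon^2,\omega)\ge(2v_\alpha-o(1))\log(1/\delta).
\]
Since $\omega=o(\log(1/\delta))$, the claim follows.

(b) We have $|S|\le2m$. So Theorem \ref{thm:tails}(a) implies $P(|S|\ge t)\le2e^{2n_0}e^{-t^2/(2m)}$ in every dimension. We may assume $\epsilon\le2$, and then $m(\epsilon-b/n)_+^2\ge m\epsilon^2-4b$. By \eqref{eq:bias},
\[
P(|\mathcal E|>\epsilon)\le2e^{2n_0+2b}\,e^{-m\epsilon^2/2}.
\]

(c) Here $F=\pm1$ almost surely, and $F$ is odd in each variable. So $\Var F=1$, and $F$ is orthogonal to $1$, $u_1^2$ and $u_2^2$. With $x_0^2=2\log2$,
\[
\E[u_1\phi(u_1)]=\sqrt{2/\pi}\,\bigl(2e^{-x_0^2/2}-1\bigr)=0 .
\]
Hence $F$ is orthogonal to $u_1u_2$ as well, and $F_2=0$.
\end{proof}

\section{How much of this was known?}

\citet{gltz} studied averages of arbitrary functions over a random orthonormal basis, and bounded their variance using the eigenvalues of the Funk transform. This gives polynomial tail bounds. That orthogonality can reduce variance is also familiar from work on random features \citep{yu}, and the quantity $V$ is essentially what a second moment computation predicts. \citet{lin} approach exponential bounds for orthogonal Monte Carlo through negative dependence, for classes of functions of one projection $|w^\top z|$. The function \eqref{eq:g} is generally not of this form, even for a single pair.

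For functions of a \emph{fixed} number of coordinates, one can regard the basis as a Gaussian sample conditioned on a Gram matrix of fixed size. In this setting \citet{kim} prove a large deviation principle for the empirical measure of the rows of a random Stiefel matrix. Their result gives the fixed-$\epsilon$ rate for a single pair when $\phi$ is bounded and continuous and $m\ge k$. Our $q$ is the Lagrange multiplier for the second moment constraint that appears there. The contribution of Theorem \ref{thm:main} is that this description stays correct, with a non-asymptotic error, for discontinuous functions of all $n$ coordinates. Orthogonality then imposes order $n^2$ constraints on only $n$ summands.

Direct comparison with Gaussian matrices does not reach this case. An $m\times d$ block of a rescaled Haar matrix is close to Gaussian in total variation only when $md=o(n)$ \citep{jm,stewart}. Concentration via log-Sobolev inequalities, as used by \citet{martens}, depends on a Lipschitz constant. Theorem \ref{thm:bl} has neither limitation, and the order of the width in Theorem \ref{thm:layer}(b) should be credited to it. As Remark \ref{rem:bl} explains, however, it gives half of the correct exponent, and it gives no lower bounds.

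\section{Future directions}

The error in Theorem \ref{thm:main} cannot be removed altogether. Take $m$ even and $h_i=(-1)^ig$, where $g(w)=\sign(n(e_1^\top w)^2-1)$. For large $n$,
\[
\Var S-V=-m\sum_{\ell\ge2}\rho_\ell\|P_\ell g\|_2^2\ge\frac{cm}n,
\]
so $\Lambda(\theta h)-\Psi(\theta h)$ is at least of order $m\theta^2/n$ for small $\theta$. We do not know whether the logarithm or the term $\sqrt{\lambda/n}$ is needed, and we expect that neither is. Our proof also gives no useful value for the dimension $n_0$ from which Hoeffding's inequality holds, and it would be interesting to find the smallest one.

\end{document}
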